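# The Relative-Error Rank of Latency Matrices: Sharp Bounds for Directed and Undirected Doubling Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distance-feature model of Zhu et al. writes a latency matrix as the entrywise product of a distance matrix and a matrix of rank $r$. It treats the distances separately because they need not have low rank, and it judges predictions by their relative error. We ask what rank is needed to reproduce every latency to relative error $\varepsilon$. For networks of fixed Assouad dimension $\delta$ and fixed homogeneity constant, we determine the worst case up to a constant factor as $\varepsilon\to0$. It is $r\varepsilon^{-\delta}$ for arbitrary metrics. It is $r(\kappa/\varepsilon)^{\delta}$ for directed metrics whose two directions differ by a factor of at most $\kappa$, provided $\delta>1$. It falls to $r\varepsilon^{-2\delta/(\delta+2)}$ for metrics of negative type, which include Euclidean, great-circle and tree distances. The bounds have no logarithmic factors, and they depend neither on the number of nodes nor on the spread of the distances. They are existence results and do not supply a sampling algorithm.**

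***Index Terms*—Latency Matrices; Approximate Rank; Doubling Metrics; Asymmetric Distances.**

## I. Introduction

Low-rank methods for latency prediction [2], [3] presuppose that some matrix of small rank is close to the true latencies. Zhu et al. [1] qualify this premise. Their model is $M=D\circ F$, where $F$ has low rank and $D$ holds unsquared Euclidean distances. They decline to assume anything about the rank of $D$, and estimate it by a separate embedding step. In exact terms they are right, since $D$ is nonsingular for two or more distinct points [4].

Their accuracy measure, however, is the relative error $|\hat M_{ij}-M_{ij}|/M_{ij}$, and their measurements are strongly asymmetric. This suggests a question: *what is the least rank of a matrix that has small relative error in every entry, and how does it depend on geometry and on asymmetry?* Relative error is demanding. One matrix must be accurate within a building and between continents, over any number of intermediate scales.

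We answer the question for networks of bounded dimension $\delta$, in three parts.

*First*, every metric of dimension $\delta$ is within relative error $\varepsilon$ of a matrix of rank $O(\varepsilon^{-\delta})$. It need not be embeddable in a Euclidean space.

*Second*, when $\delta>1$ the same rate holds for asymmetric latencies with bounded asymmetry. More generally, it holds for matrices that are Lipschitz in each argument and comparable to the metric, even if they violate the triangle inequality.

*Third*, for metrics of negative type the exponent drops to $2\delta/(\delta+2)$, which is always less than $2$. Great-circle distances thus need rank $O(1/\varepsilon)$, whereas a general two-dimensional metric can need $\Omega(1/\varepsilon^2)$. For the three-dimensional model used in [1], the worst case is $\Theta(r\varepsilon^{-6/5})$.

All three exponents are optimal. Sec. II reviews earlier work, and Sec. III states the results. Sec. IV expands a latency matrix over cells of all sizes, and Sec. V gives a low-rank interpolation method for the coefficients. Secs. VI and VII prove the upper and lower bounds. Sec. VIII concludes.

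## II. Relation to Prior Work

The closest results concern snowflake embeddings. If $\|f(x)-f(y)\|^2$ approximates a metric $\rho$ and $f$ takes values in $\mathbb R^N$, then $\rho$ has an approximation of rank $N+2$. Assouad's theorem [5] provides such an $f$ for every doubling metric, but only up to a constant factor. Accuracy $1+\varepsilon$ was obtained on the line by Kahane [6], with $N=O(1/\varepsilon)$. For doubling subsets of Hilbert space, Gottlieb and Krauthgamer [7] obtained $N=\tilde O(\varepsilon^{-4}\delta^2)$, and Bartal, Recht and Schulman [8] obtained $\tilde O(\varepsilon^{-3}\delta)$.

At fixed dimension, Theorem 2 improves the rank bounds that these results imply, and it covers all doubling metrics of negative type. Our approximants need not be squared Euclidean distances, and we do not compete on the dependence on $\delta$.

Euclidean embeddings cannot reach arbitrary accuracy outside negative type, and they cannot express asymmetry. General doubling metrics have accurate snowflake embeddings into $\ell_\infty$ [9] and accurate triangulations by beacons [10], but those estimates are not bilinear. Muravya et al. [11] study dimension thresholds for relative-error representations of finite metrics in pseudo-Euclidean spaces. We know of no earlier sharp rank bound in terms of $\delta$, or of an $n$-independent bound for directed metrics. Other work on low-rank approximation of distance and kernel matrices measures error in the Frobenius norm [12] or additively in each entry [13], [14].

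Several of our tools are borrowed. Reusing coordinates across scales is Assouad's idea. Using Šidák's inequality [15] to avoid a union bound goes back to Gluskin [16]. The truncation loop in Algorithm 1 adapts that of Lyubarskii and Vershynin [17]. Lemma 4 is a position-dependent relative of the inner-product sketches of Alon and Klartag [18].

## III. The Relative-Error Rank

### A. Problem Definition

For a real matrix $M$ and $0<\varepsilon<1$, let
$$\operatorname{rank}_\varepsilon(M)=\min\{\operatorname{rank}\hat M:\ |\hat M_{ij}-M_{ij}|\le\varepsilon|M_{ij}|\ \text{ for all } i,j\}.$$

A finite metric space $(X,\rho)$ is *$(K,\delta)$-homogeneous* if, for all $0<a\le R$, a ball of radius $R$ contains at most $K(R/a)^\delta$ points with mutual distances at least $a$. This is the quantitative form of the doubling property. Subsets of $\mathbb R^d$ are $(3^d,d)$-homogeneous. Throughout, $C,c>0$ depend only on $K$ and $\delta$ and may change from line to line.

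The metric has *negative type* if $\sum_{x,y}\lambda_x\lambda_y\rho(x,y)\le0$ whenever $\sum_x\lambda_x=0$.

A *$\kappa$-balanced directed metric* is a matrix $D$ with zero diagonal and positive off-diagonal entries such that
$$D_{xz}\le D_{xy}+D_{yz},\qquad D_{yx}\le\kappa D_{xy}.$$
We call it homogeneous if the metric $\rho(x,y)=\max(D_{xy},D_{yx})$ is.

### B. Main Results

**Theorem 1.** *Let $(X,\rho)$ be $(K,\delta)$-homogeneous. Let $M\in\mathbb R^{X\times X}$ have zero diagonal and satisfy*
$$|M_{xy}-M_{x'y'}|\le\rho(x,x')+\rho(y,y').\tag{1}$$
*Assume that $\delta>1$ or that $M$ is symmetric. For every $\varepsilon\in(0,1)$ there is a matrix $\hat M$ of rank at most $C\varepsilon^{-\delta}$ with $|\hat M_{xy}-M_{xy}|\le\varepsilon\rho(x,y)$ for all $x,y$.*

**Theorem 2.** *If $(X,\rho)$ is $(K,\delta)$-homogeneous and of negative type, then $\operatorname{rank}_\varepsilon(\rho)\le C\varepsilon^{-2\delta/(\delta+2)}$ for every $\varepsilon\in(0,1)$.*

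Now place any number of nodes at the points of $X$, allowing several nodes to share a point. Let $D$ be their distance matrix.

**Theorem 3.** *Let $D$ come from a $(K,\delta)$-homogeneous space in one of the following classes.*

| | Class | $\mathsf R$ |
|---|---|---|
| (i) | $\kappa$-balanced directed metrics, $\delta>1$ | $(\kappa/\varepsilon)^\delta$ |
| (ii) | metrics, $\delta>0$ | $\varepsilon^{-\delta}$ |
| (iii) | metrics of negative type, $\delta>0$ | $\varepsilon^{-2\delta/(\delta+2)}$ |
| (iv) | subsets of $\mathbb R^d$, $\delta=d$ | $\varepsilon^{-2d/(d+2)}$ |

*Then $\operatorname{rank}_\varepsilon(D\circ F)\le Cr\mathsf R$ for every $F$ of rank at most $r$.*

*Conversely, let $\varepsilon\le\varepsilon_0(\delta)$, $r\ge1$ and $\kappa\ge1$. Each class has an instance, with $K=4$ in (i)–(iii), and a matrix $F$ of rank at most $r$ with entries in $\{1,3\}$, such that $\operatorname{rank}_\varepsilon(D\circ F)\ge cr\mathsf R$.*

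## IV. A Multiscale Decomposition

### A. Cells

For $j\in\mathbb Z$, let $Z_j$ be a maximal $2^{-j}$-separated subset of $X$. Normalize the functions $(2-2^j\rho(\cdot,z))_+$, $z\in Z_j$, so that they sum to one, and call the results $\theta_{j,z}$. Before normalization the sum is at least $1$ and has at most $C$ nonzero terms at each point. Hence $\theta_{j,z}$ is $C2^j$-Lipschitz. It vanishes outside the ball $B(z,2^{1-j})$.

Put $\pi_j(x)=\sum_z\theta_{j,z}(x)e_z\in\mathbb R^X$. Choose $j_0<j_1$ so that $\pi_{j_0}$ is constant and $\pi_{j_1}(x)=e_x$.

A *cell* is a triple $Q=(j,z,z^+)$ with $j_0<j\le j_1$, $z\in Z_j$, $z^+\in Z_{j-1}$ and $\rho(z,z^+)\le6\cdot2^{-j}$. It has level $j$, size $\ell_Q=2^{-j}$ and center $z_Q=z$. Set
$$\psi_Q=\theta_{j,z}\,\theta_{j-1,z^+},\qquad \mu_Q=e_z-e_{z^+}.$$
The sum of $\psi_Q(x)\mu_Q$ over the cells of level $j$ is $\pi_j(x)-\pi_{j-1}(x)$. Telescoping gives
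$$e_x-e_y=\sum_Q(\psi_Q(x)-\psi_Q(y))\mu_Q.$$

Fix $s\in\{1/2,1\}$ and a symmetric matrix $S$ with zero diagonal. Define
$$a_Q=a_Q(x,y)=\ell_Q^{s/2}(\psi_Q(x)-\psi_Q(y)),\qquad G_{PQ}=-\tfrac12(\ell_P\ell_Q)^{-s/2}\mu_P^\top S\mu_Q .$$
Since $S_{xy}=-\frac12(e_x-e_y)^\top S(e_x-e_y)$, we have
$$S_{xy}=\sum_{P,Q}a_Pa_QG_{PQ}.\tag{2}$$

### B. Which Coefficients Matter

Order the cells linearly with larger cells first. Write $Q\preceq P$ if $Q$ is not later than $P$, and in that case define
$$\Delta_{PQ}=\Delta_{QP}=\Big(\frac{\ell_Q}{\ell_P}\Big)^{1/4}\Big(1+\frac{\rho(z_P,z_Q)}{\ell_Q}\Big)\ge1 .$$

**Lemma 1.** *There is a constant $C_*$ such that at most $C_*t^\delta$ cells $Q\preceq P$ have $\Delta_{PQ}\le t$, for every $P$ and $t$.*

*Proof.* By homogeneity, at most $C(t2^{-i/4})^\delta$ such cells have size $2^i\ell_P$. Sum over $i\ge0$. □

**Lemma 2.** *For $x\ne y$ and $\lambda>0$,*
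$$\sum_{\Delta_{PQ}>\lambda}|a_Pa_Q|\le C\lambda^{-s}\rho(x,y)^s.$$

*Proof.* Put $h=\rho(x,y)$ and $w(t)=\min(t,1/t)^{s/2}$. At each size, at most $C$ cells have $a_Q\neq0$. Their centers lie within $2\ell_Q$ of $x$ or $y$. Since $s\le1$,
$$|a_Q|\le C\ell_Q^{s/2}\min(1,h/\ell_Q)\le Ch^{s/2}w(\ell_Q/h).$$
For two such cells with $\ell_P=th\le\ell_Q=t'h$, we have $\Delta_{PQ}\le6(t'/t)^{1/4}\max(1,1/t')$. The variables $t,t'$ run over a geometric progression of ratio $2$.

Suppose $t'\le1$ and $t=2^{-i}t'$. Then $w(t)w(t')=2^{-is/2}t'^s$, and $\Delta_{PQ}>\lambda$ forces $t'<6\cdot2^{i/4}/\lambda$. Summing over $t'$ gives $C2^{-is/4}\lambda^{-s}$, which is summable over $i\ge0$.

Suppose $t'>1$. Bound the indicator of $\Delta_{PQ}>\lambda$ by $(6/\lambda)^s(t'/t)^{s/4}$. Both $\sum_tw(t)t^{-s/4}$ and $\sum_{t'}w(t')t'^{s/4}$ are at most $C$. □

It therefore suffices to reproduce $G$ exactly where $\Delta$ is small and to keep it under control elsewhere.

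## V. Low-Rank Interpolation with Graded Tolerances

### A. Setting and Algorithm

Constants in this section and in the appendix are absolute. Let $N$ be a sufficiently large integer, and let $I$ be a linearly ordered set with $\log|I|\le N^{1/5}$. For each $P\in I$, fix an enumeration of $\{Q:Q\preceq P\}$ that starts with $P$. If $Q$ has position $i$ in it, define the *tolerance* by
$$\tau_{PQ}=\tau_{QP}=\begin{cases}0,&i\le N,\\ \sqrt{\log(ei/N)/N},&i>N.\end{cases}$$
Note that $\tau_{PQ}^2\le1/2$, and that
$$\sum_{Q\preceq P}e^{-2N\tau_{PQ}^2}\le N+\sum_{i>N}\Big(\frac N{ei}\Big)^2\le(1+e^{-2})N.\tag{3}$$

Call $T\subseteq\{Q:Q\preceq P\}$ *$P$-light* if $\sum_{Q\in T}\tau_{PQ}^2\le1$. A light set has at most $2N$ elements. The number of $P$-light sets is at most
$$\sum_Te^{2N(1-\sum_{Q\in T}\tau_{PQ}^2)}=e^{2N}\prod_{Q\preceq P}\big(1+e^{-2N\tau_{PQ}^2}\big)\le e^{2N}2^Ne^{N/e^2}\le e^{3N}.$$

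Write $y_T$ for the vector $y$ with its entries outside $T$ set to zero. Let $\|y\|_P$ be the maximum of $\|y_T\|_2$ over $P$-light sets $T$.

A matrix $B$ is *$(m,b)$-factored* if $B_{PQ}=\langle p_P,q_Q\rangle$ for vectors in $\mathbb R^m$ of norm at most $b$.

**Lemma 3.** *Let $E\in\mathbb R^{I\times I}$ be symmetric, with $\|E_{P\cdot}\|_P\le\sigma$ for all $P$. There is a $(CN,1+3\sigma)$-factored matrix $B$ with $|B_{PQ}-E_{PQ}|\le22\,\sigma\tau_{PQ}$ for all $P,Q$.*

The matrix is built by the following procedure, with $m=C_1N$ for a large integer $C_1$.

---
**Algorithm 1** Sequential Interpolation

For each $P\in I$, in order:

1. Choose an $m$-dimensional subspace of $\mathbb R^{2m}$ orthogonal to all $v_Q$ with $Q\prec P$ and $\tau_{PQ}=0$.
2. Draw a standard Gaussian vector $g$ in that subspace, conditioned on $\|g\|>\sqrt m/2$ and on $|\langle g,v_Q\rangle|\le3\sqrt N\,\tau_{PQ}\|v_Q\|$ for all $Q\prec P$. Set $u_P=g/\|g\|$.
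3. Let $U$ have columns $u_Q$, $Q\preceq P$. Call $P$ *regular* if every principal submatrix of $U^\top U-\mathrm{Id}$ indexed by a union of two $P$-light sets has operator norm at most $1/2$. If $P$ is not regular, set $v_P=0$ and skip steps 4 and 5.
4. Set $y^0_Q=E_{PQ}$ for $Q\prec P$, and $y^0_P=E_{PP}/2$. For $k\ge0$, set
$$T_k=\{Q:|y^k_Q|>2\|y^k\|_P\,\tau_{PQ}\},\qquad y^{k+1}=(\mathrm{Id}-U^\top U)\,y^k_{T_k}.$$
5. Set $v_P=\sum_{k\ge0}Uy^k_{T_k}$.

Output $B_{PQ}=\langle v_P,u_Q\rangle+\langle u_P,v_Q\rangle$.

---

### B. Analysis

We use Šidák's inequality [15]. For a centered Gaussian vector $(\xi_1,\dots,\xi_k)$, it states that
$$\Pr(|\xi_i|\le t_i\ \forall i)\ge\Pr(|\xi_1|\le t_1)\,\Pr(|\xi_i|\le t_i\ \forall i\ge2).$$

*Proof of Lemma 3.*

*Step 1: the conditioning is mild.* Fix the past, and let $\mathcal K$ be the event that the slab constraints in step 2 hold for an unconditioned $g$. The constraint in position $i>N$ fails with probability at most $(N/ei)^{9/2}$. Šidák's inequality gives $\Pr(\mathcal K)\ge e^{-N/100}$.

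The chi-square bound $\Pr(\|g\|\le\sqrt m/2)\le e^{-0.3m}$ then gives $\Pr(\|g\|>\sqrt m/2\mid\mathcal K)\ge1/5$. So step 2 is well defined, and
$$|\langle u_P,v_Q\rangle|\le6\tau_{PQ}\|v_Q\|\qquad(Q\prec P).\tag{4}$$

By Šidák's inequality again, conditioning on $\mathcal K$ cannot increase $\Pr(|\langle g,y\rangle|>t)$. Hence $\Pr(|\langle u_P,y\rangle|>t)\le5e^{-mt^2/(8\|y\|^2)}$. The law of $u_P$ is symmetric, so
$$\mathbb E\big[e^{\langle u_P,y\rangle}\mid\text{past}\big]\le e^{C_0\|y\|^2/m},\tag{5}$$
with $C_0$ independent of $C_1$.

*Step 2: with positive probability, every $P$ is regular.* Fix a unit vector $\lambda\in\mathbb R^I$ and put $Y_P=\sum_{Q\prec P}\lambda_Qu_Q$. The process
$$\Big\|\sum_{Q\preceq P}\lambda_Qu_Q\Big\|^2-\sum_{Q\preceq P}\lambda_Q^2$$
has increments $2\lambda_P\langle u_P,Y_P\rangle$. Stop it when its absolute value first exceeds $1/4$. Every increment before stopping has $\|Y_P\|^2\le2$. By (5), the stopped value $W$ satisfies $\mathbb Ee^{tW}\le e^{8C_0t^2/m}$ for all real $t$. Therefore
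$$\Pr\Big(\Big|\,\big\|\textstyle\sum_Q\lambda_Qu_Q\big\|^2-1\Big|>\tfrac14\Big)\le2e^{-cm}.$$

There are at most $|I|e^{6N}$ index sets to check in step 3, each of size at most $4N$. The unit sphere on each has a $1/4$-net with at most $9^{4N}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. A union bound proves the claim when $C_1$ is large. Fix an outcome in which every $P$ is regular.

*Step 3: the loop converges.* Each $T_k$ is light. Otherwise it would have a subset $T$ with $1/2<\sum_{Q\in T}\tau_{PQ}^2\le1$. That would give $\|y^k_T\|_2^2>2\|y^k\|_P^2$, a contradiction.

Regularity now gives $\|y^{k+1}\|_P\le\frac12\|y^k\|_P$, so $\|y^k\|_P\le2^{-k}\sigma$. It also gives $\|v_P\|\le2\sqrt{3/2}\,\sigma\le3\sigma$. By telescoping,
$$y^0-U^\top v_P=\sum_{k\ge0}\big(y^k-y^k_{T_k}\big).$$
The $Q$-entry of the $k$-th summand is at most $2^{1-k}\sigma\tau_{PQ}$ in absolute value. Thus $|\langle v_P,u_Q\rangle-y^0_Q|\le4\sigma\tau_{PQ}$ for $Q\preceq P$.

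Together with (4), this proves the error bound, including equality on the diagonal. The factors are $p_P=(v_P,u_P)$ and $q_P=(u_P,v_P)$. □

### C. Positive Semidefinite Matrices

For a matrix with bounded entries, Lemma 3 applies with $\sigma=O(\sqrt N)$. Positive semidefiniteness saves this factor.

**Lemma 4.** *Let $G\in\mathbb R^{I\times I}$ be positive semidefinite, with diagonal entries at most $1$. There is a $(CN,C)$-factored matrix $B$ with $|B_{PQ}-G_{PQ}|\le C\tau_{PQ}$ for all $P,Q$.*

The proof is in the appendix.

## VI. Upper Bounds

### A. From Bounded Clusters to the Whole Network

Lemmas 3 and 4 restrict the size of $I$, while the number of cells is unbounded. The next proposition removes the restriction.

**Proposition 1.** *Let $S,s,G$ be as in Sec. IV, with $|G_{PQ}|\le C$. Let $N\ge N_0(K,\delta)$ and $1\le\sigma\le\sqrt N$. Assume one of the following.*

*(a) For every $P$, the sum of $G_{PQ}^2$ over any at most $2N$ cells $Q\preceq P$ is at most $C\sigma^2$.*

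*(b) $G$ is positive semidefinite and $\sigma=1$.*

*Then some matrix $\hat S$ of rank at most $CN$ satisfies, for all $x,y$,*
$$|\hat S_{xy}-S_{xy}|\le C\sigma N^{-1/2-s/\delta}\rho(x,y)^s.$$

*Proof.* Put $\Lambda=N^{3+1/\delta}$ and $b=\lceil4\log_2\Lambda\rceil$. If $\Delta_{PQ}\le\Lambda$, then the levels of $P$ and $Q$ differ by at most $b$, and $\rho(z_P,z_Q)\le\Lambda\max(\ell_P,\ell_Q)$.

*Clusters.* For $t\in\mathbb Z$, let $R_t=\Lambda2^{-(t-1)b}$, and let $Y_t$ be a maximal $R_t$-separated subset of $X$. For $w\in Y_t$, the cluster $\mathcal C(t,w)$ consists of the cells with level in $[(t-1)b,(t+2)b)$ and center within $2R_t$ of $w$. The clusters have three properties.

- Each has at most $Cb(\Lambda2^{3b})^\delta\le N^C$ cells.
- Each $P$ has a *home* cluster containing every $Q$ with $\Delta_{PQ}\le\Lambda$. Take $t$ so that the level of $P$ is in $[tb,(t+1)b)$, and take $w$ within $R_t$ of $z_P$.
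- They can be colored with $C$ colors so that clusters of the same color are disjoint. Use $t\bmod3$ together with a proper coloring of the bounded-degree graph joining points of $Y_t$ at distance at most $4R_t$.

*Local approximation.* In each cluster, enumerate the cells $Q\preceq P$ by increasing $\Delta_{PQ}$, starting with $P$. By Lemma 1, the position of $Q$ is at most $C_*\Delta_{PQ}^\delta$. With $L=(N/C_*)^{1/\delta}$, it follows that $\tau_{PQ}=0$ for $\Delta_{PQ}\le L$. For larger $\Delta_{PQ}$,
$$\tau_{PQ}\le N^{-1/2}\sqrt{1+\delta\log(\Delta_{PQ}/L)}.$$
Apply Lemma 3 in case (a), and Lemma 4 after rescaling in case (b). On each cluster we get a $(CN,C\sigma)$-factored matrix within $C\sigma\tau_{PQ}$ of $G$.

*Gluing.* Reserve one block of coordinates for each color. Let $p_P$ be the left factor of $P$ in its home cluster, placed in the block of that cluster's color. Let $q_Q$ contain, in each block, the right factor of $Q$ in the cluster of that color containing $Q$, or zero if there is none.

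Put $B_{PQ}=\langle p_P,q_Q\rangle$. Always $|B_{PQ}|\le CN$. If $\Delta_{PQ}\le\Lambda$, then $B_{PQ}$ is the entry computed in the home cluster of $P$.

Define $p(x)=\sum_P\ell_P^{s/2}\psi_P(x)p_P$, define $q(x)$ likewise, and set
$$\hat S_{xy}=\langle p(x)-p(y),\,q(x)-q(y)\rangle=\sum_{P,Q}a_Pa_QB_{PQ}.$$
Expanding the inner product shows that $\hat S$ has rank at most $CN$. Its diagonal is zero.

For $x\ne y$, compare with (2). Group the pairs with $\Delta_{PQ}\le\Lambda$ according to $2^kL<\Delta_{PQ}\le2^{k+1}L$, and apply Lemma 2:
$$\frac{|\hat S_{xy}-S_{xy}|}{\rho(x,y)^s}\le\frac{C\sigma}{\sqrt N}\sum_{k\ge0}\frac{\sqrt{1+k}}{(2^kL)^s}+\frac{CN}{\Lambda^s}\le C\sigma N^{-1/2-s/\delta}.$$
The last step uses $s\ge1/2$. □

### B. Symmetric Latencies

*Proof of Theorem 1 for symmetric $M$.* Take $S=M$ and $s=1$. By (1), $|\mu_P^\top S\mu_Q|\le12\min(\ell_P,\ell_Q)$, so $|G_{PQ}|\le6$. Proposition 1(a) applies with $\sigma=\sqrt N$ and gives error $CN^{-1/\delta}\rho$. Choose $N=\lceil C\varepsilon^{-\delta}\rceil$. □

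*Proof of Theorem 2.* Take $S=\rho$ and $s=1$, so again $|G_{PQ}|\le6$. Each $\mu_Q$ has coordinate sum zero, so negative type makes $G$ positive semidefinite. Proposition 1(b) gives relative error $CN^{-1/2-1/\delta}$. Choose $N=\lceil C\varepsilon^{-2\delta/(\delta+2)}\rceil$. □

### C. Asymmetric Latencies

The form (2) is symmetric in $x$ and $y$, so it cannot represent an antisymmetric matrix. We first divide such a matrix by antisymmetric factors of low rank. The quotients are only Hölder continuous, but their mixed differences remain small enough.

*Proof of Theorem 1 for $\delta>1$.* The symmetric and antisymmetric parts of $M$ both satisfy (1). The first has been handled. Let $A$ be the second, and note that $|A_{xy}|\le\rho(x,y)$.

Assouad's theorem [5] gives $k_0\le C$ and a map $f:X\to\mathbb R^{k_0}$ with
$$c\rho(x,y)\le\|f(x)-f(y)\|^2\le\rho(x,y).$$
Let $\phi(v)=v/\|v\|^2$. For $1\le i\le k_0$, define
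$$S^i_{xy}=A_{xy}\,\phi_i(f(x)-f(y))\quad(x\ne y),\qquad S^i_{xx}=0.$$
Each $S^i$ is symmetric, and
$$A_{xy}=\sum_iS^i_{xy}\,(f_i(x)-f_i(y)).\tag{6}$$

Fix $i$ and write $S=S^i$. We claim that
$$|S_{xy}-S_{x'y}|\le C\rho(x,x')^{1/2}.\tag{7}$$
If $\rho(x,y)\le2\rho(x,x')$, this follows from $|S|\le C\rho^{1/2}$. Otherwise $\rho(x',y)$ is comparable to $\rho(x,y)$. Using (1) and the identity $\|\phi(v)-\phi(v')\|=\|v-v'\|/(\|v\|\|v'\|)$, the difference is at most
$$C\rho(x,x')\rho(x,y)^{-1/2}+C\rho(x,x')^{1/2},$$
which proves (7).

Next let $Q\preceq P$ and $h=\ell_Q+\rho(z_P,z_Q)$. We claim that
$$|\mu_P^\top S\mu_Q|\le C\sqrt{\ell_P\ell_Q/h}.\tag{8}$$
Fix a large constant $C_2$. If $h\le C_2\ell_Q$, then (8) follows from (7).

Otherwise, index the four entries involved by $\{0,1\}^2$. The first index moves $z_P$ to $z_P^+$, and the second moves $z_Q$ to $z_Q^+$. The four arguments of $\phi_i$ form a parallelogram with a vertex at $v=f(z_P)-f(z_Q)$. Its sides have lengths at most $\sqrt{6\ell_P}$ and $\sqrt{6\ell_Q}$. For large $C_2$ it lies in the ball $B(v,\|v\|/2)$. On that ball $\phi_i$, its gradient and its Hessian are $O(h^{-1/2})$, $O(h^{-1})$ and $O(h^{-3/2})$.

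Write $\varphi$ for the four values of $\phi_i$, and $\square\varphi=\varphi_{11}-\varphi_{10}-\varphi_{01}+\varphi_{00}$. Then
$$\square(A\varphi)=(\square A)\varphi_{11}+(A_{10}-A_{00})(\varphi_{11}-\varphi_{10})+(A_{01}-A_{00})(\varphi_{11}-\varphi_{01})+A_{00}\square\varphi .$$
Up to constants, the four terms are at most
$$\frac{\ell_P}{\sqrt h},\qquad\frac{\ell_P\sqrt{\ell_Q}}h,\qquad\frac{\ell_Q\sqrt{\ell_P}}h,\qquad\sqrt{\frac{\ell_P\ell_Q}h}.$$
Since $\ell_P\le\ell_Q\le h$, this proves (8).

Now take $s=1/2$. By (8),
$$|G_{PQ}|\le C(\ell_P/\ell_Q)^{1/4}(\ell_Q/h)^{1/2}\le C\Delta_{PQ}^{-1/2}.$$
By Lemma 1, the sum of $G_{PQ}^2$ over at most $2N$ cells $Q\preceq P$ is at most
$$C\sum_{k\le2N}k^{-1/\delta}\le CN^{1-1/\delta}.$$
This is the only place where $\delta>1$ is used.

Proposition 1(a), with $\sigma=N^{1/2-1/(2\delta)}$, gives a matrix $\hat S^i$ of rank at most $CN$ and error at most $CN^{-1/\delta}\rho^{1/2}$. Substitute $\hat S^i$ for $S^i$ in (6). Each factor $f_i(x)-f_i(y)$ has rank at most $2$ and absolute value at most $\rho^{1/2}$. The resulting matrix has rank at most $CN$ and differs from $A$ by at most $CN^{-1/\delta}\rho$. Choose $N=\lceil C\varepsilon^{-\delta}\rceil$. □

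### D. The Distance-Feature Model

*Proof of the upper bounds in Theorem 3.* In cases (i) and (ii), the triangle inequality gives (1), and $\rho\le\kappa D$, with $\kappa=1$ in (ii). Apply Theorem 1 with $\varepsilon/\kappa$. Cases (iii) and (iv) follow from Theorem 2, since Euclidean distance has negative type by (10) below.

Nodes that share a point only repeat rows and columns. Finally, $\hat D\circ F$ inherits the relative error bound of $\hat D$ and has rank at most $r\operatorname{rank}\hat D$. □

## VII. Lower Bounds

Suppose a submatrix $W$ of $M$ has at least $q$ singular values that are at least $\sigma_0$. A relative approximation changes $W$ by at most $\varepsilon\|W\|_F$ in Frobenius norm. The Eckart–Young theorem therefore gives
$$\operatorname{rank}_\varepsilon(M)\ge q-\varepsilon^2\|W\|_F^2/\sigma_0^2.\tag{9}$$

In each class we find a $k\times k$ submatrix $W$ of $D$, with $k\ge\max(2,c\mathsf R)$, satisfying the following condition.

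$(*)$ *For some $\sigma_0>0$, at least $k-1$ singular values of $W$ are at least $\sigma_0$, and $\varepsilon^2\|W\|_F^2/\sigma_0^2\le k/100$.*

Below, $J$ denotes an all-ones matrix. For $k$ a power of two, $\mathsf H_k$ denotes a Hadamard matrix of order $k$.

### A. Negative Type

Let $X_k=\{0,1\}^t$ with $k=2^t$. Give two distinct points the distance $2^{(i-1)/\delta}$, where $i$ is the last coordinate in which they differ. This is an ultrametric with distances in $[1,k^{1/\delta}]$. Its balls are subcubes, and counting subcubes shows that it is $(2,\delta)$-homogeneous.

Let $J_i$ be the positive semidefinite matrix that indicates agreement in all coordinates beyond $i$. The distance matrix is
$$W=(J-\mathrm{Id})+\sum_{i=1}^{t-1}\big(2^{i/\delta}-2^{(i-1)/\delta}\big)(J-J_i).$$
Hence $-\lambda^\top W\lambda\ge\|\lambda\|^2$ whenever $\sum\lambda_x=0$. So the metric has negative type, and we may take $\sigma_0=1$. Since $\|W\|_F^2\le k^{2+2/\delta}$, condition $(*)$ holds for $k\le c\varepsilon^{-2\delta/(\delta+2)}$.

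For the Euclidean class, let $W$ be the distance matrix of the grid $\{1,\dots,t\}^d$, with $k=t^d$. We use a standard Fourier estimate (compare [19]). For any finitely supported $\lambda$ with $\sum\lambda_x=0$,
$$-\sum_{x,y}\lambda_x\lambda_y\|x-y\|=c_d\int_{\mathbb R^d}\Big|\sum_x\lambda_xe^{\mathrm i\langle\xi,x\rangle}\Big|^2\frac{d\xi}{\|\xi\|^{d+1}},\tag{10}$$
where $c_d>0$. On the grid, restricting the integral to $[-\pi,\pi]^d$ and using Parseval's identity bounds it below by $c\|\lambda\|^2$. Also $\|W\|_F^2\le dk^{2+2/d}$. So $(*)$ holds for $k\le c\varepsilon^{-2d/(d+2)}$.

### B. General and Directed Metrics

Take two copies of $X_k$, and put $R=k^{1/\delta}$. For $x$ in the first copy and $y$ in the second, set
$$D_{xy}=R/\kappa+1+\tfrac12(\mathsf H_k)_{xy},\qquad D_{yx}=R+1+\tfrac12(\mathsf H_k)_{xy}.$$
Moving one endpoint within its copy changes these values by at most $1$ and costs at least $1$. A trip to the other copy and back costs at least $R$. These two facts give all the directed triangle inequalities.

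The matrix is $\kappa$-balanced, and it is a metric when $\kappa=1$. A ball of the symmetrized metric meets each copy inside a ball of the same radius in that copy. Hence the space is $(4,\delta)$-homogeneous.

The forward block is $W=(R/\kappa+1)J+\frac12\mathsf H_k$. It multiplies the length of every zero-sum vector by $\sigma_0=\sqrt k/2$. Condition $(*)$ holds once $\varepsilon(R/\kappa+3/2)\le1/20$. For $\varepsilon\le1/60$, this permits every $k\le(\kappa/(40\varepsilon))^\delta$.

### C. The Feature Matrix

In each construction, take the largest permitted $k$. Then $k\ge\max(2,c\mathsf R)$ for $\varepsilon\le\varepsilon_0(\delta)$.

Let $r'$ be the largest power of two not exceeding $r$. The matrix $F_0=2J+\mathsf H_{r'}$ has entries in $\{1,3\}$ and satisfies $\|F_0\|_F^2\le9r'^2$. At least $r'/2$ of its singular values are at least $\sqrt{r'}$.

Place $r'$ nodes at each point and put $F=J\otimes F_0$, which has rank at most $r$. Then $D\circ F$ contains $W\otimes F_0$. At least $kr'/4$ singular values of this submatrix are at least $\sigma_0\sqrt{r'}$. By (9) and $(*)$,
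$$\operatorname{rank}_\varepsilon(D\circ F)\ge\frac{kr'}4-\frac{9kr'}{100}\ge cr\mathsf R .$$
This completes the proof of Theorem 3. □

## VIII. Concluding Remarks

In a network of bounded dimension, the distance-feature model is within any fixed relative error of a matrix whose rank does not grow with the network. The same holds when the Euclidean component is replaced by an arbitrary metric, or by a directed metric with bounded asymmetry. A separate embedding step may still help estimation, but it is not needed to represent the latencies.

Some regularity is necessary. Take two tight clusters of $k$ nodes at distance $1$, and perturb the cross distances to $J+\eta\mathsf H_k$ with $0<\eta<1$. By (9), the rank is at least $3k/4-1$ whenever $\varepsilon\le\eta/4$. Unstructured noise thus limits the accuracy that low rank can reach.

Three questions remain. We have not established the sharp rate for asymmetric matrices when $\delta\le1$; in that range Theorem 1 gives $O(\varepsilon^{-\delta'})$ for every $\delta'>1$. We have not optimized the constants in $K$ and $\delta$. Finally, our construction uses the entire matrix, and we do not know how few measurements suffice to find an approximation of optimal rank.

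## References

[1] R. Zhu, B. Liu, D. Niu, Z. Li, and H. V. Zhao, "Network latency estimation for personal devices: A matrix completion approach," *IEEE/ACM Trans. Netw.*, vol. 25, 2017.

[2] Y. Mao, L. K. Saul, and J. M. Smith, "IDES: An Internet distance estimation service for large networks," *IEEE J. Sel. Areas Commun.*, vol. 24, 2006.

[3] Y. Liao, W. Du, P. Geurts, and G. Leduc, "DMFSGD: A decentralized matrix factorization algorithm for network distance prediction," *IEEE/ACM Trans. Netw.*, vol. 21, 2013.

[4] C. A. Micchelli, "Interpolation of scattered data: Distance matrices and conditionally positive definite functions," *Constr. Approx.*, vol. 2, 1986.

[5] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, 1983.

[6] J.-P. Kahane, "Hélices et quasi-hélices," in *Mathematical Analysis and Applications, Part B*, Academic Press, 1981.

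[7] L.-A. Gottlieb and R. Krauthgamer, "A nonlinear approach to dimension reduction," *Discrete Comput. Geom.*, vol. 54, 2015.

[8] Y. Bartal, B. Recht, and L. J. Schulman, "Dimensionality reduction: Beyond the Johnson–Lindenstrauss bound," in *Proc. SODA*, 2011.

[9] S. Har-Peled and M. Mendel, "Fast construction of nets in low-dimensional metrics and their applications," *SIAM J. Comput.*, vol. 35, 2006.

[10] A. Slivkins, "Distance estimation and object location via rings of neighbors," *Distrib. Comput.*, vol. 19, 2007.

[11] N. Muravya, A. Bespalov, and A. Vozianova, "Dimension thresholds for relative-error representations of finite metrics in pseudo-Euclidean spaces," arXiv:2610.24254, 2026.

[12] P. Indyk, A. Vakilian, T. Wagner, and D. Woodruff, "Sample-optimal low-rank approximation of distance matrices," in *Proc. COLT*, 2019.

[13] M. Udell and A. Townsend, "Why are big data matrices approximately low rank?" *SIAM J. Math. Data Sci.*, vol. 1, 2019.

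[14] S. Budzinskiy, "When big data actually are low-rank, or entrywise approximation of certain function-generated matrices," arXiv:2407.03250.

[15] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[16] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.

[17] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[18] N. Alon and B. Klartag, "Optimal compression of approximate inner products and dimension reduction," in *Proc. FOCS*, 2017.

[19] K. Ball, "Eigenvalues of Euclidean distance matrices," *J. Approx. Theory*, vol. 68, 1992.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

## Appendix: Proof of Lemma 4

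We use two standard facts [20].

- *Gaussian concentration.* If a set has standard Gaussian measure at least $1/2$, its $t$-neighborhood has measure at least $1-e^{-t^2/2}$.
- *Johnson–Lindenstrauss.* For $n$ vectors of norm at most $a$ and $N\ge\log(2n)$, some linear map to $\mathbb R^N$ changes all their inner products, including squared norms, by at most $Ca^2\sqrt{\log(2n)/N}$.

Write $G_{PQ}=\langle w_P,w_Q\rangle$ with $w_P\in\mathbb R^I$ and $\|w_P\|\le1$. Put $k=\lceil\log_2|I|\rceil+1\le CN^{1/5}$. For $\xi\in\mathbb R^I$, define the seminorm
$$\nu_P(\xi)=\big\|(\langle\xi,w_Q\rangle)_{Q\preceq P}\big\|_P.$$

*Step 1: a random projection is good up to a small vector.* Let $\Gamma$ be an $N\times|I|$ matrix of independent $\mathcal N(0,1/N)$ entries. Fix $P$ with $w_P\neq0$, and let $\Pi$ be the projection onto $w_P^\perp$. Since $\Pi\Gamma^\top$ is independent of $\Gamma w_P$, we can write
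$$\Gamma^\top\Gamma w_P=\beta w_P+\|\Gamma w_P\|\,N^{-1/2}\,\Pi g,$$
where $\beta=\|\Gamma w_P\|^2/\|w_P\|^2$ has law $\chi_N^2/N$ and $g$ is standard Gaussian.

The variables $\gamma_Q=\langle\Pi g,w_Q\rangle$ are centered Gaussians of variance at most $1$. Thus $\mathbb E(\gamma_Q^2-t)_+\le2e^{-t/2}$ for $t\ge0$. By the definition of light sets,
$$\nu_P(\Pi g)^2\le4N+\sum_{Q\preceq P}\big(\gamma_Q^2-4N\tau_{PQ}^2\big)_+.$$
By (3), the right side has expectation at most $7N$. So the set $\{g:\nu_P(\Pi g)\le4\sqrt N\}$ has measure at least $1/2$.

Except with probability $1/(2|I|)$, the vector $g$ is within distance $C\sqrt k$ of this set and $|\beta-1|\le C\sqrt{k/N}$. A union bound over $P$ yields a matrix $\Gamma$ such that, for every $P$, we have $\|\Gamma w_P\|\le2$ and
$$w_P-\Gamma^\top\Gamma w_P=\xi_P+h_P,\qquad\nu_P(\xi_P)\le8,\qquad\|h_P\|\le C\sqrt{k/N}.\tag{11}$$
When $w_P=0$, take $\xi_P=h_P=0$.

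*Step 2: the small vectors give a nearly low-rank matrix.* Let $H$ be the symmetric matrix with $H_{PQ}=\langle h_P,w_Q\rangle$ for $Q\preceq P$.

Number the elements of $I$ in order, using $k$ binary digits. Then $Q\prec P$ exactly when, at the first digit where they differ, $P$ has a $1$ and $Q$ has a $0$. For a fixed digit, the indicator of this event is an inner product $\langle\alpha_P,\alpha'_Q\rangle$. Here $\alpha_P$ is the basis vector indexed by the preceding digits of $P$ if the digit of $P$ is $1$, and is zero otherwise. The vector $\alpha'_Q$ is defined in the same way with the digit $0$. The indicator of $P=Q$ is also an inner product of basis vectors.

Tensor these vectors with $h_P$ and $w_Q$. This writes $H$ as a sum of $2k+1$ matrices of inner products, each with factor norms whose product is at most $C\sqrt{k/N}$. Rescaling and concatenating gives $H_{PQ}=\langle p_P,q_Q\rangle$ with
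$$\|p_P\|^2,\ \|q_Q\|^2\le Ck^{3/2}N^{-1/2}.$$
Apply the Johnson–Lindenstrauss lemma and symmetrize. We obtain a symmetric $(2N,C)$-factored matrix $H'$ with
$$|H'_{PQ}-H_{PQ}|\le Ck^2/N\le N^{-1/2}.$$

*Step 3: interpolate the remainder.* Define the symmetric matrix
$$E_{PQ}=G_{PQ}-\langle\Gamma w_P,\Gamma w_Q\rangle-H'_{PQ}.$$
For $Q\preceq P$, (11) gives $E_{PQ}=\langle\xi_P,w_Q\rangle+H_{PQ}-H'_{PQ}$. Light sets have at most $2N$ elements, so $\|E_{P\cdot}\|_P\le8+\sqrt2\le10$.

Apply Lemma 3 to $E$ with $\sigma=10$, and add back $\langle\Gamma w_P,\Gamma w_Q\rangle+H'_{PQ}$. The sum is $(CN,C)$-factored and differs from $G_{PQ}$ by at most $220\,\tau_{PQ}$. □
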